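\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{A stability threshold for the variational Gaussian approximation\\ of the Kushner filter near a linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The continuous-time variational Kalman filter of Lambert, Bonnabel and Bach is exact for linear models. We study how much of this survives a small bounded perturbation of a linear sensor $H$, when the state is a stationary Langevin diffusion with a strongly convex quadratic potential. The answer depends on one number $\lambda_*$, the largest instantaneous rate at which the noiseless dynamics can increase $|Hx|$. If $\lambda_*<0$, the long-run average error in total variation tends to zero with the perturbation. If $\lambda_*>0$, we construct periodic perturbations of arbitrarily small amplitude under which the distance to the optimal filter tends to one in probability, from every initial Gaussian. With positive probability the mean diverges exponentially, faster than any prescribed rate below $\lambda_*$, and this limit on the rate of the predicted output is sharp. The Kalman--Bucy filter, which ignores the perturbation, remains accurate in both cases. For a scalar sensor, $\lambda_*=+\infty$ unless the measured direction is a principal axis of the potential. The results also hold for Kushner's Gaussian assumed density filter and for the Gaussian projection filter in the Fisher metric.
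\end{abstract}

\section{Introduction}
Let a state $x_t\in\R^d$ follow the Langevin equation with potential $V(x)=\frac12x^TAx$, where $A\succ0$, and let it be observed through a nearly linear sensor:
\begin{align}
dx_t&=-Ax_t\,dt+\sqrt{2\varepsilon}\,d\beta, & x_0&\sim\pi=\mathcal N(0,\varepsilon A^{-1}),\label{SDEx}\\
dz_t&=h(x_t)\,dt+d\eta, & h(x)&=Hx+g(x).\label{SDEz}
\end{align}
Here $\varepsilon>0$, $H\in\R^{m\times d}$ is nonzero, and $g$ is smooth and bounded with bounded derivatives. The initial state and the Wiener processes $\beta,\eta$ are independent. A general observation covariance $R$ reduces to this case on replacing $h$ by $R^{-1/2}h$. The optimal filter $p_t$ is the law of $x_t$ given the observations up to time $t$.

Lambert, Bonnabel and Bach \cite{LBB} approximate $p_t$ by a Gaussian $q_t=\mathcal N(\mu_t,P_t)$. They restrict two proximal schemes to Gaussians: the JKO scheme \cite{JKO} for propagation and the LMMR scheme \cite{LMMR} for the update. For a function $\psi$ and a Gaussian $q$ with parameter $\theta=(\mu,P)$, put
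\[
\G\psi(\theta)=\big(P\,\E_q[\nabla\psi],\;P\,\E_q[\nabla^2\psi]\,P\big).
\]
After a Gaussian integration by parts, their variational Kalman filter for \eqref{SDEx}--\eqref{SDEz} is the It\^o equation
\begin{equation}\label{VKF}
d\theta_t=\big(-A\mu_t,\;2\varepsilon\I-AP_t-P_tA\big)dt+\sum_{i=1}^m\G h_i\,dz^i_t-\tfrac12\G(|h|^2)\,dt .
\end{equation}
We start it at an arbitrary deterministic $\theta_0$ with $P_0\succ0$, for instance at the true prior $\pi$.

For $g=0$, equation \eqref{VKF} is the Kalman--Bucy filter. The natural next step would be to prove that it is nearly exact over long times when $g$ is small. To measure this, let
\[
\Err(g)=\limsup_{T\to\infty}\frac1T\int_0^T\E\|q_t-p_t\|_{\TV}\,dt\;\in[0,1].
\]
The solution of \eqref{VKF} is defined up to the time $\zeta\le\infty$ at which it leaves every compact set of nondegenerate Gaussians. We count the distance as $1$ for $t\ge\zeta$. Our main result is the following dichotomy.
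\begin{equation}\label{law}
\boxed{\begin{aligned}
&\textbf{The variational Kalman filter near a linear model}\\
&\lim_{\delta\to0}\ \sup_{\|g\|_\infty\le\delta}\Err(g)=
\begin{cases}0&\text{if }\lambda_*<0,\\ 1&\text{if }\lambda_*>0,\end{cases}
\qquad\text{where }\ \lambda_*=\sup_{Hv\ne0}\frac{-(Hv)\cdot(HAv)}{|Hv|^2}.
\end{aligned}}
\end{equation}
The threshold does not involve $\varepsilon$. Moreover, $\lambda_*=+\infty$ whenever $\ker H$ is not invariant under $A$ (Section \ref{secScalar}), which is the usual situation under partial observation. The two halves of \eqref{law} follow from more precise statements.

\begin{theorem}[Divergence]\label{thmDiv}
Let $0<\lambda<\lambda_*$. There are a periodic trigonometric polynomial $G:\R^d\to\R$, a unit vector $e\in\R^m$ and $\delta_0>0$ such that the following holds for $g=\delta Ge$, for every $\delta\in(0,\delta_0]$ and every $\theta_0$.
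\begin{enumerate}
\item[(a)] The event
\[
\mathsf E=\Big\{\zeta=\infty,\quad \sup_t\big(|P_t|+|P_t^{-1}|\big)<\infty,\quad \liminf_{t\to\infty}\frac1t\log|H\mu_t|>\lambda\Big\}
\]
has positive probability. In particular, $e^{-2\lambda t}\,\E\big[|\mu_t-x_t|^2\mathbf 1_{t<\zeta}\big]\to\infty$.
\item[(b)] $\|q_t-p_t\|_{\TV}\to1$ in probability as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Stability]\label{thmStab}
Let $\lambda_*<\infty$ and $\|g\|_\infty\le\delta\le1$.
\begin{enumerate}
\item[(a)] Almost surely, $\zeta=\infty$ and $\limsup_{t\to\infty}\frac1t\log|H\mu_t|\le\max(\lambda_*+C\delta^2,0)$, with $C$ independent of $g$ and $\delta$.
\item[(b)] If $\lambda_*<0$, then $\sup_{\|g\|_\infty\le\delta}\Err(g)\to0$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

In Theorem \ref{thmDiv} the filter is given the true model, and the perturbation tends to zero with $\delta$ in every $C^k$ norm. A good Gaussian approximation is also available. Indeed, for all $A\succ0$ and all $H$, the Kalman--Bucy filter $\bar q_t$ that processes the same observations as if $g$ were zero satisfies
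\begin{equation}\label{KBgood}
\lim_{\delta\to0}\ \sup_{\|g\|_\infty\le\delta}\ \limsup_{t\to\infty}\ \E\|\bar q_t-p_t\|_{\TV}=0 .
\end{equation}

The divergence comes from the term by which \eqref{VKF} generalizes the Riccati equation. This term multiplies the curvature of the sensor by the innovation. A large innovation sweeps the mean through the ripples of $g$, whose effect on $P$ cancels at orders $\delta$ and $\delta^2$. At order $\delta^3$ a drift remains, and we design $G$ so that it attracts $P$ to a prescribed matrix $P_*$. Once $|H\mu|\gg\delta^{-3}$, this drift dominates the Riccati terms. If $P_*$ gives an unstable gain, the innovation keeps growing and the covariance stays near $P_*$.

Section \ref{secRW} discusses earlier work. Section \ref{secNear} compares both \eqref{VKF} and the optimal filter with the Kalman--Bucy filter. Section \ref{secAvg} constructs the perturbation. Sections \ref{secDiv} and \ref{secStab} prove Theorems \ref{thmDiv} and \ref{thmStab}.

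\section{Related works}\label{secRW}
Equation \eqref{VKF} is close to the assumed density filter of Kushner \cite{Kushner} and to the projection filter of Brigo, Hanzon and Le Gland \cite{BHL}. Optimality results for projection filters concern short times \cite{ABR}. Without observations, the Gaussian JKO flow converges exponentially for strongly convex potentials \cite{LCBBR}. The prospect of such guarantees is one motivation given in \cite{LBB}, although no stability theorem is claimed there.

Time-uniform error bounds were proved by Del Moral, Kurtzmann and Tugaut \cite{DKT} for the extended Kalman--Bucy filter, and by Karvonen, Bonnabel, Moulines and S\"arkk\"a \cite{KBMS} for a class that includes assumed density filters. Both assume an exactly linear sensor, so the innovation does not enter the covariance equation. Nearly linear sensors have been treated in discrete time. Cao et al.\ \cite{Cao} bound the error of a filter with a variational update at low noise. Calvello, Monmarch\'e, Stuart and Vaes \cite{CMSV} prove finite-horizon accuracy of the mean-field ensemble Kalman filter under perturbations that are small in the uniform norm. Theorem \ref{thmDiv} shows that for \eqref{VKF} no time-uniform result of this kind can hold when $\lambda_*>0$, whatever the noise level.

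The closest negative results concern finite ensembles. Del Moral and Tugaut \cite[Section 4]{DT} describe regions of covariance matrices for which the Kalman observer of an unstable signal diverges. The idea that a wrong covariance destabilizes the mean, used in Lemma \ref{lemBad}, is found there. Kelly, Majda and Tong \cite{KMT} construct a dissipative nonlinear model on which an ensemble Kalman filter diverges exponentially. In our setting there is no sampling error, the signal is linear and stable, and the nonlinearity is arbitrarily small. We are not aware of an earlier divergence result in this regime, or of the criterion \eqref{law}.

We use higher-order averaging \cite{SVM}, the support theorem \cite{SV} and the stability of the Kalman--Bucy filter \cite{OP}. Deducing long-run robustness from forgetting and finite-time continuity, as in Theorem \ref{thmStab}(b), is also an established method; see \cite{BK}.

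\section{Variational Gaussian filtering with a nearly linear sensor}\label{secNear}
We write $M=H^TH$ and $\Ric(P)=2\varepsilon\I-AP-PA-PMP$, and denote by $\alpha$ the least eigenvalue of $A$. The norm $|\cdot|$ is the Euclidean or Frobenius norm. In this section $\|g\|_\infty\le\delta\le1$, and constants do not depend on $g$ or $\delta$.

\subsection{The innovation form}
The Fisher norm of a tangent vector $(u,S)$ at $\theta$ is given by $\|(u,S)\|_P^2=u^TP^{-1}u+\frac12\Tr[(P^{-1}S)^2]$. Integration by parts gives
\begin{equation}\label{stein}
\G\psi=\big(\E_q[(x-\mu)\psi],\ \E_q[((x-\mu)(x-\mu)^T-P)\psi]\big).
\end{equation}
Bessel's inequality for the Hermite polynomials of degrees one and two then yields $\|\G\psi\|_P^2\le\E_q[\psi^2]$. In particular,
\begin{equation}\label{gain}
\G h_i=(PH_i^T,0)+\G g_i,\qquad \|\G g_i\|_P\le\delta,
\end{equation}
where $H_i$ is the $i$th row of $H$. Expanding $|h|^2$ about $H\mu$ turns \eqref{VKF} into
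\begin{equation}\label{innov}
d\theta=\big[(-A\mu,\Ric(P))+\rho(\theta)\big]dt+\sum_i\G h_i\,(dz-H\mu\,dt)^i .
\end{equation}
Here $\rho=-\G\psi$ with $\psi(x)=g(x)\cdot H(x-\mu)+\frac12|g(x)|^2$, so that
\begin{equation}\label{rho}
\|\rho\|_P\le C\delta\big(1+\sqrt{\Tr MP}\big).
\end{equation}

The proofs use only \eqref{innov}, \eqref{rho} and the smoothness of $\rho$. They therefore apply to two other filters.

\emph{The assumed density filter.} Kushner's Gaussian filter is \eqref{innov} with
\[
\rho=-\sum_i\E_q[g_i]\,\G h_i-(0,KK^T-PMP),\qquad K=\E_q[(x-\mu)h^T].
\]
This satisfies \eqref{rho} by \eqref{gain}.

\emph{The projection filter.} The Gaussian projection filter in the Fisher metric is \eqref{VKF} read in the Stratonovich sense. It adds to $\rho$ the correction $\rho_S=\frac12\sum_iD(\G h_i)[\G h_i]$, which also satisfies \eqref{rho}. Indeed, the derivative of $(PH_i^T,0)$ along $\G h_i$ has Fisher norm at most $\sqrt2\,\delta|P^{1/2}H_i^T|$. Also, $\|D(\G g_i)[X]\|_P\le C\delta\|X\|_P$ for every tangent vector $X$. To see this, reduce to $\theta=(0,\I)$ by an affine change of variables and differentiate \eqref{stein} under the integral.

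\subsection{The Kalman--Bucy filter remains accurate}
The linear model is detectable and controllable, so the following classical facts apply; see \cite{OP}. The equation $\dot P=\Ric(P)$ has an equilibrium $P_\infty\succ0$, and $B_\infty=-(A+P_\infty M)$ is Hurwitz. Solutions converge to $P_\infty$ exponentially, uniformly over bounded sets of positive semidefinite initial values.

For $t\ge T>0$, let $\bar q^{\,T}_t[\vartheta]$ be the Kalman--Bucy Gaussian at time $t$, started from the parameter $\vartheta$ at time $t-T$. Let $p^T_t$ be the law of $x_t$ given $x_{t-T}$ and the observations up to time $t$. Then $p_t$ is the conditional expectation of $p_t^T$ given the observations.

\begin{lemma}\label{lemWindow}
(i) The measure $p^T_t$ almost surely has a density, and its law does not depend on $t$.

(ii) For each $L$ there is a function $\epsilon_L(T)$, independent of $g$ and $t$ and tending to $0$ as $T\to\infty$, such that
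\[
\E\|\bar q^{\,T}_t[\vartheta]-p_t\|_{\TV}\le\epsilon_L(T)+\tfrac12\delta\sqrt T
\]
whenever $|\vartheta|\le L$ and $\vartheta$ is determined by the observations up to time $t-T$.
\end{lemma}

\begin{proof}
By the Markov property, $p^T_t$ depends only on $x_{t-T}$ and the increments of $z$ on $[t-T,t]$. Stationarity shows that its law is independent of $t$. The laws of the signal and these increments, with and without $g$, have relative entropy at most $\delta^2T/2$ by Girsanov's theorem. Without $g$, the conditional law of $x_t$ is the nondegenerate Gaussian $\tilde q=\bar q^{\,T}_t[x_{t-T},0]$. The chain rule gives $\E\,KL(p^T_t\|\tilde q)\le\delta^2T/2$, which proves (i).

By convexity and Pinsker's inequality,
\[
\E\|\bar q^{\,T}_t[\vartheta]-p_t\|_{\TV}\le\E\|\bar q^{\,T}_t[\vartheta]-p^T_t\|_{\TV}\le\E\|\bar q^{\,T}_t[\vartheta]-\tilde q\|_{\TV}+\tfrac12\delta\sqrt T .
\]
As $T\to\infty$, both covariances on the right tend to $P_\infty$. Since $\E|h(x_u)|^2\le C$, variation of constants shows that both means differ from $\int_{t-T}^te^{(t-u)B_\infty}P_\infty H^Tdz_u$ by $o(1)$ in $L^2$. These limits are uniform in $g$, $t$ and $\vartheta$, which proves (ii).
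\end{proof}

The parameters of $\bar q_t$ have second moments bounded uniformly in $t$ and $g$. Apply (ii) to their value at time $t-T$, replaced by $0$ when its norm exceeds $L$. Letting $\delta\to0$, then $T\to\infty$, then $L\to\infty$ proves \eqref{KBgood}.

\section{Averaging of the Gaussian LMMR flow}\label{secAvg}
In this section and the next, $0<\lambda<\lambda_*$.

\subsection{A destabilizing covariance}
\begin{lemma}\label{lemBad}
There is $P_*\succ0$ such that $B=-(A+P_*M)$ has an algebraically simple real eigenvalue $\lambda_1>\lambda$ that exceeds the real parts of all its other eigenvalues.
\end{lemma}

\begin{proof}
Let $E$ be a subspace with $E\cap\ker H=\{0\}$. Take a basis $(e_i)$ of $E$ that is orthonormal for $M$, and set $Q=\sum_ie_ie_i^T$. Then $\Pi=\I-QM$ is the projection along $E$ onto $E'=\{w:Hw\perp HE\}$.

Consider $B_t=-A-(tQ+t^{-1}\I)M$ as $t\to\infty$. Since $B_t/t\to-QM$, exactly $\dim E$ eigenvalues are $-t+o(t)$. The characteristic polynomial of $B_t$, divided by $t^{\dim E}$, converges to that of $-\Pi A|_{E'}$. The other eigenvalues therefore converge to those of $-\Pi A|_{E'}$. A simple real eigenvalue stays real and simple under this approximation. It thus suffices to choose $E$ so that $-\Pi A|_{E'}$ has the stated property.

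Suppose that $A\ker H\subset\ker H$. Choose $v_0$ whose quotient in \eqref{law} is some $\lambda_0>\lambda$, and choose $E$ with $HE=\operatorname{ran}H\cap(Hv_0)^\perp$. Then $E'=\ker H\oplus\R v_0$. The map $-\Pi A$ preserves $\ker H$, where its eigenvalues are negative. It acts on $E'/\ker H$ as multiplication by $\lambda_0$.

Otherwise, choose $w\in\ker H$ with $HAw\ne0$, and let $\Pi_0$ be the orthogonal projection onto $\ker H$. For every $s$, the map $\Pi=\Pi_0-s\,w(HAw)^TH$ is a projection onto $\ker H$. Take $E=\ker\Pi$, so that $E'=\ker H$. As $s\to\infty$, the map $-s^{-1}\Pi A|_{E'}$ converges to a rank-one map with eigenvalue $|HAw|^2>0$. Any large $s$ will do.
\end{proof}

Let $Bv=\lambda_1v$ with $v\neq0$. Then $Hv\ne0$, since $A\succ0$. Normalize $|Hv|=1$, and put $e=Hv$ and $c=H^Te=Mv$. We have
\begin{equation}\label{eig}
c\cdot v=1,\qquad (A+\lambda_1\I)v=-P_*c .
\end{equation}
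We measure the distance to $P_*$ by
\[
\D(P)=\Tr(P_*P^{-1})-\log\det(P_*P^{-1})-d .
\]
Its sublevel sets are compact, and on each of them $\D(P)$ is comparable to $|P-P_*|^2$. As a function of $\Lambda=P^{-1}$, it has gradient $P_*-P$.

\subsection{A perturbation that attracts the covariance}
For $g=\delta Ge$ and a large innovation, the dominant part of \eqref{innov} is a multiple of the vector field
\[
X^{a,b}(\theta)=-(a+Pb,\,0)-\delta\,\G G(\theta),
\]
with slowly varying parameters $a,b\in\R^d$. When $X^{a,b}$ acts on a function, these parameters are held fixed.

\begin{lemma}\label{lemAvg}
Let $\mathcal K$ be a compact set of positive definite matrices, and let
\[
\mathcal C=\{(P,0,c):P\in\mathcal K\}\cup\{(P_*,Av,c)\}.
\]
There are a periodic trigonometric polynomial $G$, a neighborhood $\mathcal O$ of $\mathcal C$ and constants $c_0,C_1>0$ with the following property. For all small $\delta>0$ there is a smooth function $U(\mu,P,a,b)$ on $\R^d\times\mathcal O$ such that
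\begin{equation}\label{lyap}
\|U-\D\|_{C^2(\R^d\times\mathcal O)}\le C_1\delta,\qquad X^{a,b}U\le-c_0\delta^3\big(\D(P)-C_1\delta\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: definition of $G$.} On $\mathcal C$, the number $c\cdot(a+Pb)$ equals $c^TPc$ or $-\lambda_1$, so it never vanishes. Let $J=d(d+1)/2$. Choose rational vectors $k_1,\dots,k_J$ so close to $c$ that
\[
\omega_j=k_j\cdot(a+Pb)\ne0\quad\text{on }\mathcal C,
\]
and such that the $k_jk_j^T$ form a basis of the symmetric matrices. This is possible because no nonzero quadratic form vanishes on an open set.

Let $\nu_j=\nu^j$, where $\nu>0$ is rational and small. Then, on $\mathcal C$,
\begin{equation}\label{nonres}
\sum_jn_j\nu_j\omega_j\ne0\quad\text{for all nonzero }(n_j)\in\mathbb Z^J\text{ with }\max_j|n_j|\le24,
\end{equation}
because the first nonzero term dominates the others. The same holds on a compact neighborhood of $\mathcal C$. Put
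\[
\phi_j=k_j\cdot\mu,\qquad\sigma_j=k_j^TPk_j,\qquad\sigma_j^*=k_j^TP_*k_j,\qquad\tau_j=k_j^TPb .
\]
With $(\kappa_1,\kappa_2,\kappa_4,\kappa_8)=(2,1,-5,\frac1{25})$, define
\begin{equation}\label{defG}
G(x)=-\sum_{j=1}^J\ \sum_{n\in\{1,2,4,8\}}\frac{\kappa_n\,e^{n^2\nu_j^2\sigma_j^*/2}}{n^2\nu_j^2}\,\cos(n\nu_j\,k_j\cdot x).
\end{equation}
Then $\E_q\nabla G=\sum_jW_jk_j$ and $\E_q\nabla^2G=\sum_jZ_jk_jk_j^T$, where
\[
Z_j=\sum_n\kappa_n\,e^{-n^2\nu_j^2(\sigma_j-\sigma_j^*)/2}\cos(n\nu_j\phi_j)
\]
and $W_j$ is the antiderivative of $Z_j$ in $\phi_j$ with zero mean. Both solve the heat equation $\partial_\sigma=\frac12\partial_\phi^2$.

\emph{Step 2: correctors.} Treat the phases $\phi_j$ as independent variables, and write $\langle\cdot\rangle$ for the mean over them. On functions of $(\phi,P,a,b)$ we have $X^{a,b}=L_0+\delta L_1$, with
\[
L_0=-\sum_j\omega_j\partial_{\phi_j},\qquad L_1=\sum_jL^j,\qquad L^j=-W_j\sum_i(k_i^TPk_j)\,\partial_{\phi_i}+Z_jD_j .
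\]
Here $D_j$ is the derivative with respect to $P$ in the direction $-Pk_jk_j^TP$, so that $D_j\Lambda=k_jk_j^T$.

Let $\mathcal Sf$ be the zero-mean solution $u$ of $L_0u=\langle f\rangle-f$. Define $u_0=\Lambda$ and $u_{i+1}=\mathcal SL_1u_i$ for $i=0,1,2$. Each $u_i$ is a trigonometric polynomial of degree at most $8i$ in each $\nu_j\phi_j$, with values in the symmetric matrices. By \eqref{nonres}, it is well defined and smooth near $\mathcal C$. The function $\hat\Lambda=\sum_{i=0}^3\delta^iu_i$ satisfies
\begin{equation}\label{expand}
X^{a,b}\hat\Lambda=\delta\langle L_1u_0\rangle+\delta^2\langle L_1u_1\rangle+\delta^3\langle L_1u_2\rangle+\delta^4L_1u_3 .
\end{equation}

Expand the three means into words of length at most three in the operators $L^j$, separated by $\mathcal S$. The operator $L^j$ shifts the $j$th Fourier index by a nonzero amount and leaves the other indices unchanged, while $\mathcal S$ changes none. A word in which some $j$ occurs exactly once therefore has mean zero. Only the words that use a single $j$ remain.

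\emph{Step 3: one direction.} Drop the index $j$ and the constant factor $kk^T$. The operator is $L=-\sigma W\partial_\phi+ZD$, and
\[
D\sigma=-\sigma^2,\qquad D\omega=D\tau=-\sigma\tau,\qquad DW=-\tfrac12\sigma^2\partial_\phi Z .
\]
First, $Lu_0=Z$ has mean zero, and $u_1=W/\omega$. Next,
\[
Lu_1=\frac{\sigma(\tau-\omega)}{\omega^2}WZ-\frac{\sigma^2}{2\omega}Z\,\partial_\phi Z
\]
is a derivative in $\phi$, so it also has mean zero. Hence
\[
u_2=f_0+f_1W^2+f_2Z^2,\qquad f_1=\frac{\sigma(\tau-\omega)}{2\omega^3},\qquad f_2=-\frac{\sigma^2}{4\omega^2},
\]
where $f_0$ does not depend on $\phi$.

Let $\chi(\sigma)=\langle Z^3\rangle$. Integration by parts gives $\langle Lu\rangle=\langle Z(\sigma u+Du)\rangle$. We also have
\[
\langle Z\rangle=\langle ZW^2\rangle=0,\qquad\langle Z\,D(W^2)\rangle=\tfrac12\sigma^2\chi,\qquad\langle Z\,D(Z^2)\rangle=-\tfrac23\sigma^2\chi' .
\]
Since $Df_2=\sigma^3(\omega-\tau)/(2\omega^3)$, we obtain
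\begin{equation}\label{gamma}
\gamma:=\langle Lu_2\rangle=\Big(\frac{\sigma^2}2f_1+\sigma f_2+Df_2\Big)\chi-\frac23\sigma^2f_2\chi'
=\frac{\sigma^3}{\omega^2}\Big(\frac\sigma6\chi'-\frac\tau{4\omega}\chi\Big).
\end{equation}

\emph{Step 4: the sign.} Only the frequency triples $(n,n,2n)$ contribute to $\chi$. With $y=3\nu_j^2(\sigma-\sigma^*)$, our choice of the $\kappa_n$ gives
\[
\chi=\tfrac34\big(4e^{-y}-5e^{-4y}+e^{-16y}\big)=\tfrac{135}2\,y^2+O(y^3).
\]
Thus $\gamma_j=\Gamma_j\,(\sigma_j-\sigma_j^*)$, where $\Gamma_j$ is continuous and, uniformly on $\mathcal C$,
\[
\Gamma_j=\frac{1215\,\nu_j^4\sigma_j^3}{2\,\omega_j^2}\Big[\frac{\sigma_j}3-\frac{\tau_j}{4\omega_j}(\sigma_j-\sigma_j^*)+O(\nu^2)\Big].
\]
If $a=0$, then $\tau_j=\omega_j$ and the bracket is $\sigma_j/12+\sigma_j^*/4+O(\nu^2)$. If $P=P_*$, it is $\sigma_j^*/3+O(\nu^2)$. Fix $\nu$ so small that every $\Gamma_j$ is positive on $\mathcal C$. Then fix a relatively compact neighborhood $\mathcal O$ on whose closure this positivity and \eqref{nonres} persist.

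Equation \eqref{expand} now reads $X^{a,b}\hat\Lambda=\delta^3\sum_j\gamma_jk_jk_j^T+O(\delta^4)$. Let $U=\D(\hat\Lambda^{-1})$. The first bound in \eqref{lyap} holds because $\hat\Lambda-\Lambda=O(\delta)$ in $C^2$, uniformly in $\mu$. Moreover,
\[
X^{a,b}U=\Tr\big[(P_*-\hat\Lambda^{-1})\,X^{a,b}\hat\Lambda\big]=-\delta^3\sum_j\Gamma_j(\sigma_j-\sigma_j^*)^2+O(\delta^4).
\]
Since the $k_jk_j^T$ form a basis, the sum is at least $c_0\D(P)$ on $\mathcal O$ for some $c_0>0$.
\end{proof}

\section{Divergence of the variational Kalman filter}\label{secDiv}
We first choose $\mathcal K$, and with it $G$. We then show that the filter can escape along a cone around $v$, and that it can reach this cone from anywhere.

\subsection{The flow without innovation}
In Stratonovich form, \eqref{innov} is $d\theta=Y\,dt+\sum_i\G h_i\circ(dz-H\mu\,dt)^i$, where
\[
Y=(-A\mu,\Ric(P))+\rho-\rho_S .
\]

\begin{lemma}\label{lemAbs}
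There are $\delta_1>0$ and $D_1\ge1$ such that, for every $g$ with $\|g\|_\infty\le\delta_1$, the flow of $Y$ exists for all positive times and every trajectory reaches $\{\D\le D_1\}$. Trajectories that start in $\{\D\le1\}$ never leave $\{\D\le D_1\}$.
\end{lemma}

\begin{proof}
Along the flow, $\dot P=\Ric(P)+P^{1/2}\Delta P^{1/2}$ with $|\Delta|\le C\delta_1(1+\sqrt{\Tr MP})$. Put $L=4\varepsilon d/\alpha$ and
\[
\Phi=\log\det(\I+P/L),\qquad s'=\Tr\big[MP^2(L\I+P)^{-1}\big]\ge0 .
\]
Then $\Tr MP\le s'+L\Tr M$. If $\Phi\ge d\log2$, then $P$ has an eigenvalue at least $L$, and so
\[
\dot\Phi\le\frac{2\varepsilon d}L-2\Tr\big[AP(L\I+P)^{-1}\big]-s'+C\delta_1(1+\sqrt{s'})\le-\frac\alpha2+C\delta_1\le-\frac\alpha4
\]
for small $\delta_1$. Thus $\Phi\le\max(\Phi(0),d\log2)$ at all times, and $\Phi\le d\log2$ eventually.

While $P$ is bounded, we have
\[
\frac d{dt}\Tr\Lambda\le-\frac{2\varepsilon}d(\Tr\Lambda)^2+C(1+\Tr\Lambda),
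\]
where $C$ depends on the bound but not on $g$. So $\Tr\Lambda$ stays bounded, and it is eventually below a constant that depends neither on $g$ nor on the trajectory. All these bounds are uniform over initial values in $\{\D\le1\}$. Finally, $\dot\mu=-A\mu+O(1)$ while $P$ is bounded, so the flow does not explode.
\end{proof}

From now on, $G$ is given by Lemma \ref{lemAvg} with $\mathcal K=\{\D\le D_1+1\}$, and $g=\delta Ge$ with $\delta\|G\|_\infty\le\min(1,\delta_1)$. Constants may depend on $G$. They do not depend on $\delta$ unless this is indicated.

\subsection{Escape along a cone}
Let $l$ be the left eigenvector of $B$ for $\lambda_1$ with $l\cdot v=1$. When $r=l\cdot\mu>0$, write $\mu=r(v+n)$ with $n\in l^\perp$. The restriction of $B-\lambda_1\I$ to $l^\perp$ is Hurwitz. Hence $l^\perp$ has an inner product, with norm $\|\cdot\|$, in which $(n,(B-\lambda_1\I)n)\le-c_1\|n\|^2$ for some $c_1>0$.

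\begin{lemma}\label{lemTrap}
There are $\epsilon_1,\epsilon_2>0$ with the following property. For every small $\delta>0$ there is $r_\delta$ such that $\Prob(\mathsf E)\ge\frac12$ whenever the system starts from a point $(x_0,\theta_0)$ with $|x_0|\le1$ and $\theta_0$ in the open set
\[
\mathcal T=\{r>r_\delta,\ \|n\|^2<\epsilon_1,\ \D(P)<\epsilon_2\}.
\]
\end{lemma}

\begin{proof}
Put $a(\mu)=A\mu/(c\cdot\mu)$ and $b(\mu)=M\mu/(c\cdot\mu)$. These functions are homogeneous of degree zero, and at $\mu=v$ they equal $Av$ and $c$. Choose $\epsilon_1<1$ so that $\|n\|^2\le2\epsilon_1$ and $\D(P)\le\epsilon_1$ imply $c\cdot\mu\ge r/2$ and $(P,a(\mu),b(\mu))\in\mathcal O$.

In this region, since $e\cdot H\mu=c\cdot\mu$, equation \eqref{innov} reads
\begin{equation}\label{fast}
d\theta=(c\cdot\mu)\,X^{a(\mu),b(\mu)}\,dt+O(1+|x_t|)\,dt+O(1)\,d\eta .
\end{equation}
Let $\epsilon_2\le\epsilon_1/4$. If in addition $\D(P)\le4\epsilon_2$, the $\mu$-component of the first drift is $B\mu+O((\sqrt{\epsilon_2}+\delta)r)$. For $r\ge1$, It\^o's formula then gives
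\begin{align}
d\log r&\ge\big[\lambda_1-C(\sqrt{\epsilon_2}+\delta)\big]dt+dN^1,\label{dr}\\
d\|n\|^2&\le\big[-2c_1\|n\|^2+C(\sqrt{\epsilon_2}+\delta)\big]dt+dN^2,\label{dn}
\end{align}
where $N^i_0=0$ and $dN^i=O((1+|x_t|)/r)\,dt+O(1/r)\,d\eta$.

Fix $\lambda'\in(\lambda,\lambda_1)$. Choose $\epsilon_2$, and then $\delta$, so small that
\[
C(\sqrt{\epsilon_2}+\delta)\le\min(\lambda_1-\lambda',\,2c_1\epsilon_1),\qquad C_1\delta\le\epsilon_2/2 .
\]
Let $\hat U(\theta)=U(\mu,P,a(\mu),b(\mu))$, so that $|\hat U-\D|\le\epsilon_2/2$. Take $r_\delta\ge2$, and let $T_*$ be the first time at which
\[
r_t=\tfrac12r_0e^{\lambda't},\qquad\text{or}\qquad\|n_t\|^2=2\epsilon_1,\qquad\text{or}\qquad\hat U(\theta_t)=3\epsilon_2 .
\]
Until $T_*$ the estimates above hold and the coefficients grow at most linearly, so there is no explosion. We bound the probability of each kind of exit.

The OU process has bounded second moments, and $1/r_t\le2e^{-\lambda't}/r_0$ before $T_*$. Doob's inequality therefore gives $\E\sup_{t\le T_*}|N_t^i|\le C/r_0$. Suppose that both suprema are below $\epsilon_1/2$. Then \eqref{dr} excludes the first exit. Integrating \eqref{dn} from the last time at which $\|n\|^2=\epsilon_1$ excludes the second. These two exits thus have total probability $O(1/r_0)$.

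For the third exit, note that $\hat U$ has bounded first and second derivatives. The derivatives of $a$ and $b$ are $O(1/r)$, so their variation contributes $O(1+|x_t|)$ to the drift of $\hat U$. By \eqref{lyap} and \eqref{fast}, this drift is at most
\[
-\tfrac12c_0\delta^3\epsilon_2\,r+C(1+|x_t|)\qquad\text{whenever }\hat U\ge2\epsilon_2 .
\]
Let $u=(\hat U-2\epsilon_2)_+$. It starts at $0$ and stays in $[0,\epsilon_2]$. The drift of $u^3$ is at most
\[
-c_0\delta^3\epsilon_2\,r\,u^2+C(1+|x_t|)\,u\;\le\;C_\delta\,\frac{(1+|x_t|)^2}r .
\]
Integrating up to $T_*$ shows that the third exit has probability at most $C_\delta/r_0$, for a new constant $C_\delta$.

For large $r_\delta$ we conclude that $\Prob(T_*=\infty)\ge\frac12$. On this event $\D(P_t)\le4\epsilon_2$ and $|H\mu_t|\ge c\cdot\mu_t\ge\frac14r_0e^{\lambda't}$ for all $t$.
\end{proof}

\subsection{Reaching the cone}
\begin{lemma}\label{lemReach}
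For every small $\delta>0$ and every $\theta_0$, there is $T>0$ such that the event $\{T<\zeta,\ \theta_T\in\mathcal T\}$ has positive probability conditionally on any signal path.
\end{lemma}

\begin{proof}
Given the signal, the law of $z$ on $[0,T]$ is equivalent to Wiener measure. By the support theorem \cite{SV}, a Stratonovich equation with smooth coefficients stays with positive probability in any uniform neighborhood of a solution obtained by replacing $dz$ with $\dot z\,dt$, where $\dot z$ is piecewise continuous. Growth conditions are irrelevant here, since the coefficients can be cut off away from that solution.

Choosing $\dot z=H\mu-u(t)e$ gives the control system $\dot\theta=Y+uX$, where $X=X^{0,c}$. Taking $u$ large on a short interval approximates the flow of $X$ over any given time. Since $\mathcal T$ is open, it suffices to reach it by finitely many forward flows of $X$ and $Y$.

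Start the flow of $X$ in $\{\D\le D_1\}$. By \eqref{lyap}, its covariance stays in $\mathcal K$, and after a time $s$ it satisfies $\D(P)\le D_1e^{-c_0\delta^3s}+3C_1\delta$. Along this flow $\dot\mu=-Pc+O(\delta)$. For all $s$ beyond some $s_\delta$, the flow therefore ends with $\D(P)\le4C_1\delta<\epsilon_2$ and moves the mean by
\[
-s\big(P_*c+O(\sqrt\delta)\big).
\]
From such a point, the flow of $Y$ stays in $\{\D\le D_1\}$ by Lemma \ref{lemAbs}. Over a time $t_0$ it maps $\mu$ to $e^{-At_0}\mu+O(1)$.

By \eqref{eig}, $v=-\int_0^\infty e^{-(A+\lambda_1\I)t}P_*c\,dt$. Fix $t_0>0$ and an integer $k$, independently of $\delta$ and $\theta_0$, so that the Riemann sum
\[
\tilde v=-t_0\sum_{i=0}^ke^{-(A+\lambda_1\I)it_0}P_*c
\]
lies in the open cone $\{r>0,\ \|n\|^2<\epsilon_1\}$.

First follow $Y$ until $\D\le D_1$. Then, for $i=k,k-1,\dots,0$, follow $X$ for a time $\varrho\,t_0e^{-\lambda_1it_0}$. Between consecutive stages, follow $Y$ for a time $t_0$. For large $\varrho$ the endpoint satisfies
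\[
\D(P)<\epsilon_2,\qquad \mu/\varrho=\tilde v+O(\sqrt\delta)+O(1/\varrho),
\]
where only the constant in the last term depends on $\theta_0$ and $\delta$. Taking $\delta$ small and then $\varrho$ large places this endpoint in $\mathcal T$.
\end{proof}

\subsection{Proof of Theorem \ref{thmDiv}}
The pair $(x_t,\theta_t)$ is a Markov process. Let $\Psi(x,\theta)$ be the probability of $\mathsf E$ when it starts at $(x,\theta)$. By Lemma \ref{lemTrap},
\[
\Psi(x,\theta)\ge\tfrac12\sup_{T>0}\ \Prob_{x,\theta}\big(T<\zeta,\ |x_T|<1,\ \theta_T\in\mathcal T\big).
\]
The right side is positive by Lemma \ref{lemReach}. Integrating over $x_0\sim\pi$ gives $\Prob(\mathsf E)>0$. Fatou's lemma and the boundedness of $\E|x_t|^2$ give the rest of (a).

The right side is also lower semicontinuous, because the target set is open and solutions depend continuously in probability on their starting point before explosion. Hence $\inf_K\Psi>0$ for every compact set $K$ of pairs $(x,\theta)$.

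Let $\mathcal F_t$ be the filtration of the system. Then $\Psi(x_t,\theta_t)\mathbf 1_{t<\zeta}=\Prob(\mathsf E\mid\mathcal F_t)$, which tends to $\mathbf 1_{\mathsf E}$ in $L^1$. It follows that
\[
\Prob\big(\mathsf E^c,\ t<\zeta,\ (x_t,\theta_t)\in K\big)\to0 .
\]
On $\mathsf E$ we have $|\mu_t|\to\infty$. Since $x_t\sim\pi$ for all $t$, we conclude that $\Prob(t<\zeta,\ \theta_t\in K')\to0$ for every compact set $K'$ of nondegenerate Gaussians.

The explicit formula for the Hellinger affinity of two Gaussians shows that $\int\min(q,\pi)\le\int\sqrt{q\pi}\to0$ as $\theta$ leaves compact sets. Setting $q_t=0$ for $t\ge\zeta$, we obtain $\E\int\min(q_t,\pi)\to0$. For $L\ge1$ and $t\ge1$, Jensen's inequality gives
\[
\E\int\min(q_t,p_t)\le L\,\E\int\min(q_t,\pi)+\E\int(p^1_t-L\pi)_+ .
\]
By Lemma \ref{lemWindow}(i), the last term does not depend on $t$ and tends to $0$ as $L\to\infty$. Since $\|q_t-p_t\|_{\TV}=1-\int\min(q_t,p_t)$, this proves (b). \qed

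\subsection{The scalar sensor as a particular case}\label{secScalar}
If $w\in\ker H$ and $HAw\ne0$, the quotient in \eqref{law} at $Aw-sw$ tends to $+\infty$ with $s$. If instead $\ker H$ is invariant under $A$, the quotient is defined on $\R^d/\ker H$ and is bounded. For a scalar sensor this leaves two cases. Either $H^T$ is an eigenvector of $A$ and $-\lambda_*$ is its eigenvalue, or $\lambda_*=+\infty$. Thus \eqref{law} settles every scalar sensor.

For example, take
\[
A=\begin{pmatrix}1&0\\0&3\end{pmatrix},\qquad h(x)=x_1+x_2+\delta G(x),\qquad P_*=\begin{pmatrix}26&-31\\-31&37\end{pmatrix}.
\]
The matrix $B$ has eigenvalues $1$ and $-6$. With $G$ as in \eqref{defG}, any $\lambda\in(0,1)$ and small $\delta$, the mean square error grows faster than $e^{2\lambda t}$. The constant estimate $0$ has mean square error $4\varepsilon/3$. Other choices of $P_*$ give arbitrarily large rates.

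\section{Stability of the variational Kalman filter}\label{secStab}
We return to an arbitrary $g$ with $\|g\|_\infty\le\delta\le1$, and assume that $\lambda_*<\infty$. Then $AM+MA\succeq-2\lambda_*M$. Constants again do not depend on $g$ or $\delta$.

\subsection{An energy inequality and the growth rate}
Put $y=h(x_t)$, $w=H\mu$, $S=HPH^T$, $s=\Tr S$ and $N=1+\sqrt s+|y|+|w|$. By \eqref{gain}--\eqref{rho},
\begin{equation}\label{split}
\begin{aligned}
d\mu&=\big[-A\mu+PH^T(y-w)+P^{1/2}\xi\big]dt+\big(PH^T+P^{1/2}\Xi\big)d\eta,\\
dP&=\big[\Ric(P)+P^{1/2}\Delta P^{1/2}\big]dt+\sum_iP^{1/2}\Delta_iP^{1/2}d\eta^i,
\end{aligned}
\end{equation}
where $|\xi|+|\Delta|\le C\delta N$ and $|\Xi|+|\Delta_i|\le C\delta$. By It\^o's formula and Young's inequality, the drift of $|w|^2$ is at most
\[
2\lambda_*|w|^2-w^TSw+2s|y|^2+2|\xi|^2+2\Tr S^2+2s|\Xi|^2 .
\]
The drift of $s$ is at most $2\lambda_*s+2\varepsilon\Tr M-\Tr S^2+s|\Delta|$.

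Let $\mathcal E=|w|^2+3s$. We have $\Tr S^2\ge s^2/m$ and $N^2\le C(1+|y|^2+\mathcal E)$. Also, $2s|y|^2+3s|\Delta|\le s^2/(2m)+C|y|^4+C\delta^2N^2$. Hence, before $\zeta$,
\begin{equation}\label{energy}
d\mathcal E\le\Big[2(\lambda_*+C\delta^2)\,\mathcal E-w^TSw-\frac{s^2}{2m}+C(1+|y|^4)\Big]dt+d(\text{local martingale}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thmStab}(a)]
Let $\gamma>\max(\lambda_*+C\delta^2,0)$. The integral $\int_0^\infty e^{-2\gamma t}(1+|y_t|^4)\,dt$ has finite expectation. Optional stopping in \eqref{energy} therefore shows that $\sup_{t<\zeta}e^{-2\gamma t}\mathcal E_t<\infty$ almost surely.

In particular, $N$ is bounded on $[0,\zeta)$ if $\zeta<\infty$. By \eqref{split}, the processes $\log(1+\Tr P)$ and $-\log\det P$ have drifts at most $CN^2$ and bounded diffusion coefficients. On $\{\zeta<\infty\}$, the matrix $P$ therefore stays in a compact set of positive definite matrices. Then $d\mu+A\mu\,dt$ has bounded coefficients and $\mu$ stays bounded, contrary to the definition of $\zeta$. So $\zeta=\infty$, and the bound on $e^{-2\gamma t}\mathcal E_t$ gives the rate.
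\end{proof}

\subsection{Long-run accuracy}
\begin{proof}[Proof of Theorem \ref{thmStab}(b)]
Take $\delta$ so small that $\lambda_*+C\delta^2\le\lambda_*/2<0$, and let $N'=N^2+w^TSw+s|y|^2$. Integrating \eqref{energy} gives
\[
\limsup_{T\to\infty}\frac1T\int_0^T\E N'_t\,dt\le C .
\]

By \eqref{split}, the drift of $|\mu|^2$ is at most $-\alpha|\mu|^2+CN'\Tr P$. The drift of $\Tr P$ is at most $2\varepsilon d+(C\delta N-2\alpha)\Tr P$. For $L\ge1$, put $\mathcal W=L^2+L\Tr P+|\mu|^2$. By concavity, the drift of $\log\mathcal W$ is at most
\[
-\alpha\big(1-L^2/\mathcal W\big)+C(\delta+1/L)\,N' .
\]
Since $\log\mathcal W\ge0$, and since $|\theta|>2L$ implies $\mathcal W>2L^2$, we obtain
\begin{equation}\label{tight}
\limsup_{T\to\infty}\frac1T\int_0^T\Prob(|\theta_t|>2L)\,dt\le C(\delta+1/L).
\end{equation}

Now fix $L$ and a window length $T$. On the event $\{|\theta_{t-T}|\le2L\}$, compare $q_t$ with $\bar q^{\,T}_t[\theta_{t-T}]$. The Kalman--Bucy coefficients are polynomial. By \eqref{split}, those of the variational filter differ from them by $O(\delta)$ on bounded sets of $(x,\theta)$. Stop the two processes when their distance reaches $1$, or when the signal or the Kalman--Bucy mean becomes large. Gronwall's lemma then shows that their difference tends to $0$ in probability as $\delta\to0$, uniformly in $t$ and $g$.

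For large $T$ the Kalman--Bucy covariance is close to $P_\infty\succ0$, so the same convergence holds in total variation. Lemma \ref{lemWindow}(ii) and \eqref{tight} now give
\[
\limsup_{\delta\to0}\ \sup_{\|g\|_\infty\le\delta}\Err(g)\le\epsilon_{2L}(T)+C/L .
\]
Let $T\to\infty$ and then $L\to\infty$.
\end{proof}

\subsection{Variational interpretation}
Far from the origin and at bounded covariance, the leading part of the LMMR loss is $\frac12|H\mu|^2$. The linear update decreases it whatever the covariance. The JKO flow moves the mean by $\dot\mu=-A\mu$, and $\lambda_*<0$ says exactly that this flow decreases the same loss at a uniform exponential rate. The two proximal steps then share a Lyapunov function. If $\lambda_*>0$, stability of the linear filter depends on the value of $P$. Lemma \ref{lemAvg} shows that an arbitrarily weak nonlinearity can dictate this value when the innovation is large.

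\section*{Conclusion}
For strongly convex quadratic potentials, the exactness of the variational Kalman filter in the linear case extends to long-run accuracy under all small bounded sensor perturbations when $\lambda_*<0$. When $\lambda_*>0$, the worst-case error is the largest possible, and the worst-case growth rate of the predicted output tends to $\lambda_*$ as the perturbation vanishes.

The borderline case $\lambda_*=0$, which requires a sensor of rank at least two, is not settled here. We also give no estimate of the time to divergence. Our construction needs an innovation of order at least $\delta^{-3}$, which should be very rare for a well-initialized filter. Finally, the results concern the continuous-time equations, and we do not know whether the implicit proximal scheme with a fixed step has the same instability.

\end{document}
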